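# CROWDSOURCED CLUSTERING VIA TRIANGLE QUERIES WHEN MOST ANSWERS ARE WRONG

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the clustering of $n$ items into $K$ clusters from triangle queries, in which a worker groups three items. Vinayak, Zrnic and Hassibi [1] found in simulations that keeping the answers in a tensor gives better clusters than reducing them to an adjacency matrix. We show that the tensor can withstand an adversarial majority, and we determine how large this majority may be. Each answer is correct with probability $\alpha$ and is otherwise chosen by an adversary. An expert labels $\tilde O(K)$ random items. The adjacency matrix fails for every $\alpha<1/2$. With the tensor, recovery is possible if and only if $\alpha>1/4$, and for $1/4<\alpha\le 1/2$ it takes $\tilde\Theta(nK^2)$ random queries. We attain this number in polynomial time when $\alpha>1/3$. The value $1/3$ is sharp under the sparse LPN assumption. For queries with $d$ items, the first threshold is $2^{1-d}$ and the second is $(1+o(1))/\sqrt d$, with hardness again conditional. A non-adaptive query design removes the gap between the two thresholds.

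Index Terms— Crowdsourced Clustering, Triangle Queries, Adversarial Noise, Tensor Completion

## 1. INTRODUCTION

Workers who cannot name the species in a photograph can often tell which photographs belong together. Their mistakes need not look like random noise. They may follow another criterion, react to the other items on the screen, or cheat. We would like to know how much of this behavior a type of query can tolerate, and how the answers must be processed to achieve it.

**Triangle Queries:** An edge query asks whether two items are similar. A triangle query [2] shows three items and has five answers: all are similar, none are, or exactly one of the three pairs is. The authors of [1] embed these answers in a tensor and give conditions under which the noiseless tensor has rank $K$. Their evidence that the tensor improves on the adjacency matrix is numerical, and concerns two random noise models.

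We assume only that each answer is honest with probability $\alpha$. If $\alpha\le1/2$, the other workers can imitate a second clustering, so some trusted information is necessary. We let an expert label a number of items that is nearly linear in $K$ and independent of $n$. About $K$ labels are needed in any case to name the clusters.

**Related Work:** Clustering from noisy edge queries has been studied under random [3] and semi-random [4] errors. Both settings require a majority of correct answers. Combining mostly adversarial data with a few trusted samples is the semi-verified model of [5]. The closest work is by Meister and Valiant [6]. Their workers report the binary *labels* of $d$ items, and $\alpha>2^{-d}$ suffices given on the order of $n^d$ reports. Our threshold $2^{1-d}$ is the counterpart of theirs. Our answers, however, contain no labels, our budget is linear in $n$, and $K$ may grow with $n$. General algorithms for random constraint satisfaction problems with adversarial signs use order $n^{d/2}$ constraints [7], which is $n^{3/2}$ for triangles.

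**Our Contributions:** Fix the accuracy, and let $\tilde\Theta$ hide powers of $\log K$. For random triangle queries we prove the following.

| Honest fraction | Number of queries | Polynomial time |
|---|---|---|
| $\alpha>1/2$ | $\tilde\Theta(nK)$ | $\tilde O(nK^2)$ suffice |
| $1/3<\alpha\le1/2$ | $\tilde\Theta(nK^2)$ | $\tilde O(nK^2)$ suffice |
| $1/4<\alpha\le1/3$ | $\tilde\Theta(nK^2)$ | for $\alpha<1/3$, $n^{3/2-o(1)}$ needed under sparse LPN |
| $\alpha\le1/4$ | impossible | impossible |

Below $1/2$, no number of random queries makes the adjacency matrix sufficient. For larger queries, each halving of $\alpha$ costs a factor of $K$, until recovery becomes impossible at $2^{1-d}$. Efficient recovery from $O(n)$ random queries stops, conditionally, at $\alpha\sim1/\sqrt d$. The hard instances there have about $\sqrt d$ clusters. Section 3 states the results and gives the algorithms. Section 4 proves the lower bounds.

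## 2. BOXES AND TWO INEQUALITIES: A QUICK RECAP

A *box* is a product $B=U_1\times\cdots\times U_r$ of subsets of $[n]$. It is *$s$-large* if every side has at least $s$ elements. We write $F[B]$ for the average of a tensor $F$ over $B$. The average over an $s$-large box is the mean of the averages over its sub-boxes with all sides of size $s$. So it suffices to control those, and there are at most $(en/s)^{rs}$ of them.

**Theorem 2.1 (Grothendieck; see [8])** *For unit vectors $a_i,b_k$, the matrix $(\langle a_i,b_k\rangle)$ lies in $2\,\mathrm{conv}\{uw^\top: u,w \text{ sign vectors}\}$.*

**Theorem 2.2 (Contraction [9, Theorem 4.12])** *Let $\Phi:\mathbb R_+\to\mathbb R_+$ be convex and increasing, let $\mathcal A\subset\mathbb R^m$ be bounded, and let $\zeta_t$ be independent uniform signs. With $a_+=\max(a,0)$,*

$$\mathbb E\,\Phi\Big(\tfrac12\sup_{a\in\mathcal A}\Big|\sum_t\zeta_t(a_t)_+\Big|\Big)\le\mathbb E\,\Phi\Big(\sup_{a\in\mathcal A}\Big|\sum_t\zeta_ta_t\Big|\Big).$$

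## 3. MAIN RESULTS

### 3.1. Model for Queries and Workers

The unknown labelling is $\sigma:[n]\to[K]$, where $2\le K\le n$. Cluster sizes are arbitrary. A query is a tuple $q\in[n]^d$, and an answer is an element of $\Pi_d$, the set of partitions of $[d]$. The correct answer is $\pi(\sigma(q))$, where $\pi(x)$ groups the equal coordinates of $x$. *Random queries* are independent and uniform on $[n]^d$.

Each of the $m$ queries is independently *honest* with probability $\alpha$, and then receives the correct answer. An adversary who sees $\sigma$, all the queries and which of them are honest supplies the other answers. After that, the expert reveals the labels of $\ell$ independent uniform items.

Let $0<\varepsilon\le1/4$ and $L=\log(2K/\varepsilon)$. An algorithm *succeeds* if, for every $\sigma$ and every adversary, it mislabels at most $\varepsilon n$ items with probability at least $0.9$. Implied constants depend only on $d$ and $\alpha$ unless we say otherwise. Polynomial time means polynomial in $n$ and $K/\varepsilon$.

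### 3.2. Thresholds for Recovery

**Theorem 3.1 (Efficient recovery)** *Suppose that $d=3$ and $\alpha>1/3$, or that $d\ge3$ and $\alpha>\sqrt d/(d-1)$. Then a polynomial-time algorithm succeeds with*

$$m=O\big(n(K/\varepsilon)^{d-1}L^{2d-1}\big)\ \text{random queries and}\ \ \ell=O\big((K/\varepsilon)L^4\big)\ \text{labels}.$$

**Theorem 3.2 (Query complexity)** *Let $j$ be the least integer with $2^j\alpha>1$.*

1. *If $j\ge d$, no algorithm succeeds with $\ell\le n/10$, even with unlimited adaptive queries.*
2. *If $j<d$, success with $\ell\le n/10$ requires $\Omega(nK^j)$ random queries.*
3. *If $j<d$, then $O(n(K/\varepsilon)^jL^{2j+1})$ random queries and $O((K/\varepsilon)L^4)$ labels suffice.*
4. *If $j<d$, a polynomial-time algorithm succeeds with $n(K/\varepsilon)^{O(1)}$ non-adaptive queries of its own choice and $O((K/\varepsilon)L^4)$ labels.*

To show that Theorem 3.1 is sharp, we use the following adversaries. An *$\alpha$-mask* is a channel $W(y|x)$ from $[K]^d$ to $\Pi_d$, with positive entries, such that:

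- $W(\pi(x)|x)\ge\alpha$ for every $x$;
- for uniform $x$, the answer $y$ is independent of each pair $(x_a,x_b)$.

The adversary can implement any channel with the first property. The *planted problem* of $W$ is to distinguish two distributions on answered random queries. In one, $\sigma$ is uniform and the answers are drawn through $W$. In the other, the answers are drawn independently from the output law $\nu$ of $W$. Pairwise independent planted problems are conjectured to be hard with $O(n^{3/2-\kappa})$ samples, for every $\kappa>0$; see [10] for the Boolean case.

For triangles we can use the *sparse LPN assumption* over $\mathbb F_3$ [11, 12]. Consider $O(n^{3/2-\kappa})$ random linear equations satisfied by a uniform secret in $\mathbb F_3^n$, each with three distinct variables and random nonzero coefficients. Replace each right side by a uniform value with any fixed probability $\eta>0$. The assumption is that no polynomial-time test distinguishes the result from uniform right sides with constant advantage.

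**Theorem 3.3 (Sharpness)** *Fix $0<\kappa<1/2$ and let $m=O(n^{3/2-\kappa})$.*

1. *For $d=K=3$ there is an $\alpha$-mask for every $\alpha<1/3$. As $d\to\infty$, there are $\alpha$-masks with $\alpha=(1-o(1))/\sqrt d$ and $K=(1+o(1))\sqrt d$.*
2. *Fix an $\alpha$-mask and a small enough $\varepsilon$. A polynomial-time algorithm that succeeds with $m$ random queries and $O(\log n)$ labels gives a polynomial-time test for the planted problem, with constant advantage and $m+n$ samples.*
3. *For a fixed mask, project the likelihood ratio of the planted problem onto sums of functions of at most $n^\kappa$ samples each. Its $L^2$ norm under the null is $1+o(1)$.*
4. *Let $d=K=3$, $\alpha<1/3$ and $\varepsilon=1/10$. Under sparse LPN, no polynomial-time algorithm succeeds with $m$ random queries and $O(\log n)$ labels.*

Finally, let $A_{ik}$ count the answers that declare distinct items $i,k$ similar. As in the experiments of [1], an unobserved pair has entry zero.

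**Theorem 3.4 (Adjacency matrix)** *Let $d=3$, $K\ge3$ and $\alpha<1/2$. There are a random $\sigma$ and an adversary with the following property, for any number of random queries. Every estimator based on $\mathbf A$ and the expert labels makes at least $\frac12(\lfloor(\frac12-\alpha)n\rfloor-\ell)$ errors with probability at least $1/2$.*

### 3.3. Proof of Theorem 3.1 and of the Upper Bounds in Theorem 3.2

For Theorem 3.2 we keep only the first $j+1$ items of each query. We may thus assume there that $d=j+1$ and $\alpha>2^{1-d}$.

The proof has three parts. We show that, inside any set of items, the answers treat a cluster differently from its complement. We then complete the sparse data to bounded dense tensors, from which a few labels can extract this difference. Finally we amplify the difference by boosting.

Call two binary strings *neighbors* if they differ in one coordinate.

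**Lemma 3.5** *Let $v\in\{0,1\}^d$ have independent Bernoulli$(\rho)$ coordinates, where $0<\rho<1$, and let $V$ be its support. Let $y\in\Pi_d$ satisfy $\mathbb P(V\text{ is a block of }y\mid v)\ge\alpha$ for every $v\ne0$. The following hold with a constant $c>0$ that does not depend on $\rho$.*

1. *If $\alpha>2^{1-d}$, some answer has conditional probabilities at least $c$ apart under two neighboring values of $v$.*
2. *Under the hypothesis of Theorem 3.1, the same holds for two neighboring values of some pair $(v_a,v_b)$.*

**Proof** In each case, suppose that all the differences are below $c$. We obtain a contradiction for small $c$.

For part 1, every conditional law is within $O(c)$ of the law given $v=\mathbf 1$. As $U$ ranges over the $2^{d-1}$ subsets containing position 1, the events "$U$ is a block of $y$" are disjoint. So $2^{d-1}\alpha\le1+O(c)$.

For part 2, the law $\nu$ of $y$ is a mixture of its four laws given $(v_a,v_b)$. Each of these is therefore within $O(c)$ of $\nu$. The law given $(1,1)$ has weight $\rho^2$ in the mixture, so it is within $O(c(1-\rho))$ of $\nu$.

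*Triangles:* Set $k_{ab}(y)=2$ if $y$ declares exactly the pair $ab$ similar. Set it to $-1$ if $y$ declares exactly one pair similar and that pair is not $ab$, and to $0$ otherwise. Then $\sum_{a<b}k_{ab}=0$, so $Z=\sum_{a<b}k_{ab}(y)v_av_b$ vanishes unless $|V|=2$. Given such a $v$, its mean is at least $2\alpha-(1-\alpha)$. Hence

$$3\rho^2(1-\rho)(3\alpha-1)\le\mathbb EZ=\rho^2\sum_{a<b}\mathbb E[k_{ab}\mid v_a=v_b=1]=O(c\rho^2(1-\rho)).$$

This gives $3\alpha-1=O(c)$, a contradiction.

*General $d$:* Put $w=1+(d-2)\rho$. For $a\ne b$, let $k_{ab}(y)=1/(d(|U|-1))$ if $a,b$ lie in the same block $U$ of $y$, and let it be $0$ otherwise. Then $\sum_{a\ne b}k_{ab}\le1$. Given $v_a=v_b=1$, the mean of $|V|-1$ is $w$. By Jensen's inequality, the conditional mean of $k_{ab}$ is at least $\alpha/(dw)$. Summing over ordered pairs,

$$\alpha(d-1)/w\le1+O(c).\tag{3.1}$$

For a block $U\ne[d]$ of $y$, let $n_U$ be the unit vector along $\mathbf 1_U-(|U|/d)\mathbf 1$. Define $G(y)=\sum_U(|U|/d)\,n_Un_U^\top$. This matrix is positive semidefinite, $G\mathbf 1=0$, and $-\sum_{a\ne b}G_{ab}=\operatorname{tr}G\le1$. Since $v^\top Gv=-v^\top G(\mathbf 1-v)$,

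$$\mathbb E\,v^\top Gv=-\rho(1-\rho)\sum_{a\ne b}\mathbb E[G_{ab}\mid v_a=1,v_b=0]\le\rho(1-\rho)(1+O(c)).$$

If $V$ is a block of $y$, then $v^\top Gv\ge|V|^2(d-|V|)/d^2$. Also $\mathbb E|V|^2(d-|V|)=d(d-1)\rho(1-\rho)w$. Therefore

$$\alpha(d-1)w/d\le1+O(c).\tag{3.2}$$

Multiplying (3.1) and (3.2) gives $\alpha^2(d-1)^2/d\le1+O(c)$, a contradiction. ■

The next lemma is a dense model theorem, and its minimax step follows [13]. Grothendieck's inequality was applied to sparse block models in [14].

**Lemma 3.6** *Let $e_1,\dots,e_m$ be independent, each equal to any given element of a finite set $Z$ with probability $r/m$. Functions on $Z$ are taken to vanish outside $Z$. Let $\mathcal F=-\mathcal F$ be a finite set of functions $Z\to[-1,1]$ with $\sum_zF(z)^2\le16\Lambda$. Let $\mathcal X=-\mathcal X$ be a compact convex subset of $2\,\mathrm{conv}\mathcal F$, and let $0<\delta\le1$.*

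*With probability at least $1-|\mathcal F|e^{-\delta^2r\Lambda/4096}$, for all weights $h_t\in[0,1]$ there is an $M:Z\to[0,1]$ such that*

$$\Big|\frac1r\sum_th_tX(e_t)-\sum_zM(z)X(z)\Big|\le\delta\Lambda\qquad\text{for all }X\in\mathcal X.\tag{3.3}$$

**Proof** By symmetry of $\mathcal X$ and the minimax theorem, the least achievable error is

$$\max_{X\in\mathcal X}\Big(\frac1r\sum_th_tX(e_t)-\sum_zX_+(z)\Big)\le\frac Dr,\qquad D=\sup_{X\in\mathcal X}\Big|\sum_t\big(X_+(e_t)-\mathbb EX_+(e_t)\big)\Big|.$$

The variable $D$ does not depend on the weights. For $0<\lambda\le1/8$, symmetrization and Theorem 2.2 give

$$\mathbb Ee^{\lambda D}\le\mathbb E\exp\Big(8\lambda\max_{F\in\mathcal F}\sum_t\zeta_tF(e_t)\Big)\le\sum_F\prod_t\mathbb E\cosh(8\lambda F(e_t))\le|\mathcal F|e^{1024\lambda^2r\Lambda}.$$

The last step uses $\cosh x\le1+x^2$ for $|x|\le1$. Apply Markov's inequality with $\lambda=\delta/2048$. ■

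**The Matrix Case:** Let $Z=I\times I'$, $1\le s\le|I|$ and $1\le s'\le|I'|$. Take $\mathcal X$ to consist of the matrices $(\langle a_i,b_k\rangle)$ with

$$\|a_i\|,\|b_k\|\le1,\qquad\sum_i\|a_i\|^2\le s,\qquad\sum_k\|b_k\|^2\le s'.$$

This set contains the indicators of all rectangles with sides at most $s,s'$. By Theorem 2.1 applied to the normalized vectors, it lies in twice the convex hull of the matrices $uw^\top$ with $\|u\|_\infty,\|w\|_\infty\le1$, $\|u\|^2\le s$ and $\|w\|^2\le s'$.

Round each coordinate of $u$ up or down to a multiple of $1/\lceil\sqrt{|I|/s}\rceil$. This expresses $u$ as a convex combination of grid vectors of norm at most $2\sqrt s$. Do the same for $w$. Lemma 3.6 then applies with $\Lambda=ss'$ and

$$\log|\mathcal F|=O\big(|I|\log(e|I|/s)+|I'|\log(e|I'|/s')\big).\tag{3.4}$$

The worst error in (3.3) is a convex function of $M$, evaluated by a semidefinite program. We can therefore find an $M$ with error at most $2\delta\Lambda$ in polynomial time.

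**Completing the Answers:** For each answer $y$, define the tensor

$$T_y(q)=\frac{n^d}{m}\,\#\{\text{queries equal to }q\text{ with answer }y\}.$$

Define $T_{\rm hon}$ in the same way from the honest queries. Fix $\alpha'<\alpha$ above the relevant threshold, and let $2c\le1$ be the constant of Lemma 3.5 for $\alpha'$. Fix $0<\delta\le c/6$ with $(\alpha-\delta)/(1+\delta)\ge\alpha'$. An integer $s\ge1$ will be chosen later; neither $c$ nor $\delta$ depends on it. We will need

$$\Big|\sum_yT_y[B]-1\Big|\le\delta,\qquad T_{\rm hon}[B]\ge\alpha-\delta\qquad\text{for all $s$-large boxes }B.\tag{3.5}$$

For random queries, Chernoff's bound and a union bound give (3.5) with probability $0.99$ when

$$m\ge C_0\,n(n/s)^{d-1}\log(en/s)\tag{3.6}$$

and $C_0$ is a large constant. Each of the following completions also works with probability $0.99$.

*(a) For Theorem 3.2(3).* Apply Lemma 3.6 with $Z=[n]^d$, $r=m/n^d$ and $\Lambda=s^d$. Let $\mathcal F$ be the signed indicators of boxes with all sides of size $s$, and let $\mathcal X=\mathrm{conv}\mathcal F$. By (3.6), we obtain tensors $F_y:[n]^d\to[0,1]$ with

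$$|F_y[B]-T_y[B]|\le2\delta\qquad\text{for all $s$-large boxes }B.\tag{3.7}$$

They can be found by a linear program of exponential size.

*(b) For Theorem 3.1.* Let $S\subseteq[n]$ have at least $s$ items, and let $a\ne b$ be positions. Average $T_y|_{S^d}$ over all the other positions, obtaining a matrix on $S\times S$.

Apply the matrix case with $s'=s$. Here $e_t$ is the pair of items at positions $a,b$ if query $t$ lies in $S^d$, and is outside $Z$ otherwise. Thus $r=m|S|^{d-2}/n^d$. Since $d\ge3$, (3.6) gives $r\Lambda\ge C_0|S|\log(en/s)$. This dominates (3.4), as well as the logarithm of the number of sets of size $|S|$.

So the lemma holds for all $S,a,b$ simultaneously. For any given $S,a,b,y$, we can efficiently compute a matrix $S^2\to[0,1]$ that matches the averaged tensor to within $2\delta$ on every $s$-large rectangle.

*(c) For Theorem 3.2(4).* We grow the queries one coordinate at a time, an idea related to splittable hypergraphs [15]. Put $\beta=\delta(s/n)^d/d$ and $D_0=\lceil C_0/\beta^2\rceil$. Let $Q_1=[n]$. Let $Q_k$ be a list of $D_0|Q_{k-1}|$ independent uniform elements of $Q_{k-1}\times[n]$. We ask the $nD_0^{d-1}$ queries in $Q_d$.

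Use Hoeffding's inequality and a union bound over at most $2^{dn}$ boxes. The fraction of $Q_k$ in a box $B\times U$ is within $\beta$ of $|U|/n$ times the fraction of $Q_{k-1}$ in $B$. The fraction of $Q_d$ that is honest and in a box is within $\beta$ of $\alpha$ times the fraction in that box. These bounds give (3.5).

We claim that any $h:Q_k\to[0,1]$ can be efficiently converted to an $F:[n]^k\to[0,1]$ with

$$\big|\mathbb E_{Q_k}h\mathbf 1_B-\mathbb E_{[n]^k}F\mathbf 1_B\big|\le2(k-1)\beta\qquad\text{for all boxes }B.$$

This is trivial for $k=1$. For $k>1$, use the matrix case on $Q_{k-1}\times[n]$, with side parameters $|Q_{k-1}|,n$ and accuracy $\beta$. It applies because $r\Lambda=|Q_k|$ and $\log|\mathcal F|=O(|Q_{k-1}|)$. It gives $M:Q_{k-1}\times[n]\to[0,1]$ with normalized error $2\beta$ on every rectangle. Apply the induction hypothesis to each column $M(\cdot,i)$ and average over $i$. This proves the claim. Taking $h$ to be the indicator of answer $y$ gives (3.7).

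**Separating a Cluster:** Let $C$ be a cluster and $S$ any set such that $U_1=S\cap C$ and $U_0=S\setminus C$ both have at least $s$ items. For a binary string $v$, write $U_v=\prod_aU_{v_a}$. Put $\rho=|U_1|/|S|$, and let $\mathbb P(y|v)$ be the empirical law of the answers in the box $U_v$.

An honest answer in $U_v$, for $v\ne0$, has the support of $v$ as a block. By (3.5), Lemma 3.5 applies with $\alpha'$. Moreover $|T_y[U_v]-\mathbb P(y|v)|\le\delta$. Averaging a position over $S$ is the same as averaging its bit under Bernoulli$(\rho)$. Since $2c-6\delta\ge c$, we have in all three cases:

$$\text{one of the $O(1)$ completions $F$ for $S$ has }\ |F[U_v]-F[U_{v'}]|\ge c\ \text{ for some neighbors }v,v'.\tag{3.8}$$

Suppose now that we have $dN$ independent uniform samples from each of $U_0,U_1$. For each completion, choose one free coordinate, and choose $U_0$ or $U_1$ for each remaining coordinate. Average the completion over $N$ independent sample tuples in the remaining coordinates. This gives a function $f:S\to[0,1]$. Keep all the $O(1)$ functions $f$ and $1-f$ as candidates.

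By (3.8) and Hoeffding's inequality, some candidate has $f[U_1]-f[U_0]\ge7c/8$, except with probability $O(e^{-\Omega(N)})$. With the same failure probability, $N$ unused samples from each side estimate both averages of every candidate to within $c/16$.

Choose the candidate with the largest estimated gap, which is at least $3c/4$. Subtract the midpoint of its two estimates and round to the nearest multiple of $\gamma=1/\lceil16/c\rceil$. The result is a function $g:S\to\gamma\mathbb Z\cap[-1,1]$ with

$$g[U_1]\ge c/4,\qquad g[U_0]\le-c/4.\tag{3.9}$$

**Boosting:** Completion (b) needs to know $S$, so we cannot reweight items according to their unknown labels. We instead boost over level sets, as in [16, 17]. Set

$$R=\lceil64L/c^2\rceil,\qquad B_0=R(2R/\gamma+1),\qquad s=\Big\lfloor\frac{\varepsilon n}{8B_0K}\Big\rfloor,\qquad N=\lceil C_0L\rceil.$$

If $s=0$, then $O(n\log n)=O(KL^3/\varepsilon)$ labels reveal all of $\sigma$ with probability $0.9$. Otherwise $n/s=O(KL^2/\varepsilon)$.

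Fix a label, with cluster $C$. Initially every item is active and has score zero. In each of $R$ rounds, take $\lceil dNn/(2s)\rceil$ fresh expert labels. Partition the active items by score, and treat each part $S$ as follows.

1. If fewer than $dN$ samples fall in $S\cap C$, declare $S$ to be outside $C$ and deactivate it.
2. Otherwise, if fewer than $dN$ fall in $S\setminus C$, declare $S$ to be inside $C$ and deactivate it.
3. Otherwise, compute $g$ and add it to the scores on $S$.

At the end, declare an active item to be in $C$ if and only if its score is positive.

At most $B_0$ parts occur. By Chernoff's bound, a set of size below $s$ receives fewer than $dN$ samples, and a set of size at least $4s$ receives at least $dN$, except with probability $e^{-\Omega(N)}$. Run the procedure for all $K$ labels using the same expert samples. With probability $0.99$, these size tests are correct and (3.9) holds in every use of step 3.

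Deactivation then causes at most $4sB_0\le\varepsilon n/(2K)$ errors for $C$. Let $\chi_i=1$ on $C$ and $\chi_i=-1$ elsewhere. Put $\lambda=c/8$ and consider the potential

$$\sum_{i\text{ active}}\exp(-\lambda\chi_i\,\mathrm{score}(i)).$$

The score is constant on each part, and $e^{-\lambda x}\le1-\lambda x+\lambda^2$ for $|x|\le1$. By (3.9), each round multiplies the potential by at most $1-c^2/64$. Its final value is at most $ne^{-L}=\varepsilon n/(2K)$, and each misclassified active item contributes at least one.

Give each item any label that claims it, or an arbitrary label if none does. At most $\varepsilon n$ items are mislabelled. The number of expert labels is $O(RNn/s)=O(KL^4/\varepsilon)$. Substituting $n/s$ into (3.6) and into $nD_0^{d-1}$ gives the stated numbers of queries. ■

### 3.4. Discussion

1. The upper bounds cover every noise model with independent answers that are each correct with probability at least $\alpha$, including the two models of [1, 2] in that range. They also recover any criterion followed by more than a third of the crowd, efficiently and whatever the other workers do.
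2. Without an expert, we can try all values of the $\ell$ labels. This gives a list, of size independent of $n$, that contains an accurate clustering.
3. Encode the three single-pair answers by the cube roots of unity and the other two by zero. The weights $2,-1,0$ in Lemma 3.5 are twice the real inner products of these codewords. This encoding lies outside the hypotheses of the rank theorem in [1].
4. Theorem 3.4 concerns the matrix that treats "dissimilar" and "unobserved" alike. If the observed pairs are also recorded, a sufficiently sparse data set reveals almost all of the triangles themselves [18].

## 4. LOWER BOUNDS

### 4.1. Proof of the Lower Bounds in Theorem 3.2

Divide the items into $\lfloor K/2\rfloor$ known groups of nearly equal size. Give each item an independent uniform bit, and let its label be its group together with its bit.

A query that meets $d-r$ groups has its correct answer among $2^r$ known partitions, obtained by splitting the positions of each group into at most two blocks. Since $\alpha\le2^{1-j}$, the adversary can make the answer uniform on these partitions whenever $r<j$. Such answers are independent of the bits. Let all other queries be answered correctly.

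If $j\ge d$, there are no other queries. If $j<d$, a random query has $r\ge j$ with probability $O(K^{-j})$, because $j$ of its positions must repeat an earlier group. For $m\le c_1nK^j$ with $c_1$ small, these queries touch at most $n/10$ items in expectation.

The bit of an item that is neither touched nor labelled is independent of all observations. The expected number of errors is therefore at least $0.4n$. A successful algorithm makes at most $(\varepsilon+0.1)n<0.4n$ errors in expectation. ■

### 4.2. Proof of Theorem 3.4

Fix a set $S$ of $\lfloor(\frac12-\alpha)n\rfloor$ items. Give them independent uniform labels in $\{1,2\}$, and give all other items label 3. For distinct $i,k\in S$, put

$$\theta_{ik}=\frac12-\mathbf 1\{\sigma(i)=\sigma(k)\}\frac{\#\{l\in S:\sigma(l)\ne\sigma(i)\}}{2(n-|S|)}\in[\alpha,\tfrac12].$$

The adversary implements the following channel.

1. On three distinct items of $S$, it answers "all similar" with probability $1/2$. Otherwise it answers "none similar" if their labels agree, and answers correctly if they do not.
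2. On three distinct items of which only $i,k$ are in $S$, it declares exactly $i,k$ similar with probability $\theta_{ik}$. Otherwise it answers "none similar".
3. On other triples of distinct items it answers correctly. These answers do not depend on $\sigma|_S$.
4. On a query with a repeated item, it chooses uniformly among the at most two answers that keep the copies together.

Every answer is correct with probability at least $\alpha$.

Call the set of pairs declared similar the *record* of a query. Cases 1 and 2 produce each triangle in $S$ as a record with probability $3/n^3$. By the choice of $\theta_{ik}$, they produce each single pair in $S$ with probability $3(n-|S|)/n^3$. Their remaining records are empty. Cases 3 and 4 do not depend on $\sigma|_S$.

The sequence of records, and hence $\mathbf A$, is thus independent of $\sigma|_S$. The estimator's errors on the unlabelled items of $S$ are independent fair coins. ■

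### 4.3. Proof of Theorem 3.3(1)

We may ignore positivity, since mixing in a uniform answer with small probability preserves pairwise independence.

For $d=K=3$, identify the labels with $\mathbb F_3$. Three labels sum to zero exactly when they are all equal or all different. In that case, answer "all similar" or "none similar" uniformly. Otherwise, give a uniform single-pair answer. This is correct with probability at least $1/3$, and the sum is independent of any two labels.

For large $d$, write $\xi_{ik}(x)=\mathbf 1\{x_i=x_k\}-1/K$. We couple two uniform strings $x,z\in[K]^d$ so that positions which agree in $z$ tend to disagree in $x$. The false answer $\pi(z)$ will then cancel the correlations produced by honest answers.

**Construction:** Fix $0<\eta<1$ and an integer $J\ge2$. In this subsection, implied constants depend only on $\eta$ and $J$. Let $K$ be the least multiple of $J$ that is at least $(1+\eta)\sqrt d$. Independently give each position $i$ a uniform *row* $z_i\in[K]$ and a uniform *phase* $t_i\in[J]$.

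Each row $a$ has a set $R_t^a$ of labels available in phase $t$, starting from $R_1^a=[K]$. Every position in row $a$ and phase $t$ independently draws a provisional label $\tilde x_i$ uniformly from $R_t^a$. We then delete exactly $K/J$ labels to form $R_{t+1}^a$. These are the labels drawn by the first $K/J$ such positions (or by all of them, if there are fewer), supplemented by uniformly chosen available labels.

Say that *overflow* occurs if some row has more than $K/J$ positions in some phase. The expected number is at most $K/(J(1+\eta)^2)$, so overflow has probability $O(Ke^{-\Omega(K)})$.

Given all rows and phases, the chains $(R_t^a)_t$ are independent across rows and uniformly distributed. Let $\phi(b)=\mathbf e_b-\mathbf 1/K$, so that $\xi_{ik}(x)=\langle\phi(x_i),\phi(x_k)\rangle$. Define

$$u_t^a=\frac1{|R_t^a|}\sum_{b\in R_t^a}\phi(b),\qquad\bar u_t=\frac1K\sum_au_t^a,\qquad w_t=\|u_t^a\|^2=\frac1K\Big(\frac J{J-t+1}-1\Big).$$

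Each $u_t^a$ is a mean-zero martingale in $t$.

For each position $i$ in phase $t$, independently set $x_i=\tilde x_i$ with probability $1-\eta$. Otherwise draw $x_i$ from the vector

$$\mathbf 1/K-\tfrac{1-\eta}{\eta}\,\bar u_t.$$

If this vector has a negative entry, call the phase *bad*, and instead draw all of its $x_i$ independently and uniformly. Hoeffding's inequality gives $\mathbb P(\bar u_t(b)>\eta/K)\le e^{-2K\eta^2/J^2}$. A bad phase therefore has probability $O(Ke^{-\Omega(K)})$.

The string $x$ is exactly uniform. Indeed, condition on the phase assignments and on everything in earlier phases. The rows of the positions in phase $t$ are still independent and uniform. Their provisional labels have law $\mathbf 1/K+\bar u_t$, and the alternative draw cancels this bias.

**Correlations:** Fix rows and phases without overflow. Given the provisional process, and in the absence of a bad phase, the $\phi(x_i)$ are independent with means $(1-\eta)Y_i$, where $Y_i=\phi(\tilde x_i)-\bar u_{t_i}$.

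If $i\ne k$ and $t_i=t_k=t$, independence across rows gives

$$\mathbb E\langle Y_i,Y_k\rangle=\mathbb E\langle u_t^{z_i}-\bar u_t,\,u_t^{z_k}-\bar u_t\rangle=w_t\,\xi_{ik}(z).$$

If $t_i>t_k=t$, the martingale property gives

$$\mathbb E\langle Y_i,Y_k\rangle=\sum_a\big(\mathbf 1\{a=z_i\}-1/K\big)\,\mathbb E\langle u_{t+1}^a,\,\phi(\tilde x_k)-\bar u_t\rangle.$$

Here $\mathbb E\langle u_{t+1}^a,\bar u_t\rangle=w_t/K$ for every $a$, so these terms cancel. Also $\mathbb E\langle u_{t+1}^a,\phi(\tilde x_k)\rangle$ is zero for $a\ne z_k$. For $a=z_k$ it equals $-1/K$, because $\tilde x_k$ has been deleted. The sum is thus $-\xi_{ik}(z)/K$.

Let $H_J$ be the $J$-th harmonic number, so that $\sum_tw_t=J(H_J-1)/K$. Averaging over phases, we obtain

$$\mathbb E[\xi_{ik}(x)\mid z]=-\tau\,\xi_{ik}(z)+E_{ik}(z),\qquad\tau=\frac{(1-\eta)^2(1-H_J/J)}K.\tag{4.1}$$

The error comes only from overflow and bad phases, so $\mathbb E|E_{ik}|=O(Ke^{-\Omega(K)})$. Since $x$ and $z$ are both uniform, $\mathbb EE_{ik}=0$.

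**Exact Cancellation:** Let $P$ be the law of $(x,z)$. Let $P_=$ be the law under which $x=z$ is uniform. Define

$$P'(x,z)=K^{-2d}\,\frac{K^2}{K-1}\sum_{i<k}\big(|E_{ik}(z)|-E_{ik}(z)\xi_{ik}(x)\big)\ge0.$$

This measure has total mass $o(1)$. Its $x$-marginal is proportional to the uniform law, because $\mathbb EE_{ik}=0$. Under uniform $x$, the $\xi_{ik}$ are orthogonal, with mean zero and variance $(K-1)/K^2$. Hence $\sum_x\xi_{ik}(x)P'(x,z)=-K^{-d}E_{ik}(z)$.

Normalize $P+\tau P_=+P'$ to a probability measure. Under it $x$ is uniform, and (4.1) gives $\mathbb P(x_i=x_k\mid z)=1/K$ exactly. Apply an independent uniform permutation of $[K]$ to the labels of $x$. Each pair $(x_i,x_k)$ is now uniform given $z$.

Let $W$ be the conditional law of $\pi(z)$ given $x$. The component $P_=$ ensures that $W(\pi(x)|x)\ge\tau/(1+o(1))$ for every $x$. Let $d\to\infty$, and then let $\eta\to0$ and $J\to\infty$. ■

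### 4.4. Proof of Theorem 3.3(2)–(4)

Put $\psi(x,y)=W(y|x)/\nu(y)-1$. Constants here may depend on the mask.

**Part 2:** Let $\chi\ge0$ be the mean of $\psi$ when $x$ is uniform and $y\sim W(\cdot|x)$. If $\chi=0$, the answers are independent of $\sigma$ and no algorithm succeeds. Otherwise, run the algorithm with all $K^\ell=n^{O(1)}$ possible replies of the expert. For each output $\hat\sigma$, average $\psi(\hat\sigma(q),y)$ over $n$ fresh samples.

Under the null, all these averages are $o(1)$ with high probability, by Hoeffding's inequality. Under the planted law, one of them is at least $\chi-2d\varepsilon\|\psi\|_\infty-o(1)$ with probability $0.9-o(1)$. For small $\varepsilon$, this distinguishes the two laws.

**Part 3:** We use the samplewise low-degree expansion [19]. Given $\sigma$, the likelihood ratio is $\prod_t(1+\psi(\sigma(q_t),y_t))$. Terms involving different sets of samples are orthogonal. The squared norm of the projection is therefore

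$$\sum_{k\le n^\kappa}\binom mk\,\mathbb E\,\Gamma^k,\qquad\Gamma=\mathbb E_{q,\,y\sim\nu}\,\psi(\sigma(q),y)\,\psi(\sigma'(q),y),$$

where $\sigma,\sigma'$ are independent and uniform.

Let $\Delta$ be the empirical law of $(\sigma(i),\sigma'(i))$ minus the uniform law on $[K]^2$. Then $\Gamma$ is a polynomial in $\Delta$. Its terms of degree at most two vanish, because $\psi$ has mean zero when $y$ and any two coordinates of $x$ are fixed. So $|\Gamma|=O(\|\Delta\|_1^3)$.

Hoeffding's inequality gives $\mathbb E\|\Delta\|_1^{3k}\le(O(k)/n)^{3k/2}$. For $k\ge1$, the $k$-th term is thus at most $(O(m\sqrt k/n^{3/2}))^k=(O(n^{-\kappa/2}))^k$. These terms sum to $o(1)$.

**Part 4:** Choose a noise rate $0<\eta\le1/10$ with $(1-\eta)/3\ge\alpha$. From $O(m+n)$ sparse LPN equations, keep those whose three coefficients are all one. Turn each into a randomly ordered query. Answer it by the triangle rule of Section 4.3, using its right side as the sum. Insert queries with repeated items at their proper rate, and answer them as in Section 4.2.

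In the planted case, these are random queries whose answers are independently correct with probability at least $\alpha$. Enumerate the expert's replies as before. With probability $0.9-o(1)$, some output satisfies a fraction at least $1-\eta-3\varepsilon-o(1)>1/2$ of $n$ fresh equations. With uniform right sides, all outputs satisfy a fraction $1/3+o(1)$ with high probability. This contradicts the assumption. ■

## 5. CONCLUSION AND FUTURE WORK

Triangle answers that are kept intact tolerate any adversarial fraction below three quarters, and any fraction below two thirds with random queries and an efficient algorithm. Their adjacency matrix cannot tolerate more than one half. For every query size we determined the number of random queries up to powers of $\log K$, and we located the threshold for efficient recovery asymptotically in $d$.

The computational lower bounds are conditional, and the boundary case $\alpha=1/3$ remains open. It also remains to find the exact computational threshold for each $d\ge4$, the optimal dependence on $\varepsilon$, and the best power of $K$ for designed queries.
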